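# Metric Preference Learning in Function Spaces: Norm Convergence and Sharp Rates for Limited-Memory Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motions and control signals belong to infinite-dimensional spaces. There, existing theory guarantees only weak convergence of the limited-memory preference observer of Kingston, von Hinezmeyer, and Egerstedt. We prove that this observer converges to the ideal alternative in norm, almost surely, in every separable Hilbert space of dimension at least three. We assume error-free comparisons, alternatives drawn independently from a nondegenerate log-concave law, and gains that are nonsummable and bounded away from 2. The law of the pairs may be reweighted by any bounded density that is bounded away from zero on some ball, and an example shows that boundedness cannot be dropped. Under smoothness and trace conditions we find the observer's exact worst-case exponent of convergence, for small smoothness indices in general and for all indices below $1/2$ in the Gaussian case. For independent alternatives with known mean and covariance and polynomially decaying eigenvalues, a tuned variant that stores one vector attains the minimax rate over smoothness ellipsoids.

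**Keywords:** Preference Learning, Random Projections, Log-Concave Measures

## 1 Introduction to Preferences Among Motions

A person who watches two performances by a marionette can usually say which is better, even when unable to describe the best possible one. Kingston, von Hinezmeyer, and Egerstedt [15] model such a judge by an unknown ideal point in an inner product space: of two alternatives, the nearer one wins. They estimate the ideal with an observer that keeps a single guess and corrects it whenever a comparison contradicts it. Their main result [15, Theorem 4] is that the guess converges in probability when the comparisons have a density that is nonzero near the ideal.

That hypothesis is finite-dimensional, since a function space has no Lebesgue measure. Yet the motivating alternatives are trajectories and control inputs. For these, the error may move to ever higher frequencies without losing its energy. Contradictions then become rare, while the judge's cost, which is the squared norm of the error, stays large.

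We show that this can really happen, even when the comparisons have an everywhere positive density relative to a Gaussian measure (Theorem 2). Our main result is that, for suitable gains, it cannot happen when the density relative to a nondegenerate log-concave measure is bounded, and is bounded away from zero on some ball (Theorem 1). The ball need not contain the ideal. Under additional smoothness and spectral assumptions, we then find the observer's rate (Theorem 3) and the best rate available to any estimator (Theorem 4).

## 2 Preference Learning by Random Projections

The observer of [15] is a randomized form of the relaxation method for linear inequalities [19]. In *finite dimensions*, such methods converge almost surely [12], and they converge geometrically for finitely many constraints [16]. For the closely related Rangan–Goyal estimator [21], Powell [20] proved a mean squared error of order $k^{-2}$. Batch guarantees for Gaussian paired comparisons appear in [18].

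In *Hilbert space*, the closest results are those of Hermer, Luke, and Sturm [12] and of Combettes and Madariaga [10]. This theory gives almost sure weak convergence, and norm convergence under extra compactness or regularity hypotheses. Regularity means that a point with a small expected residual must be near a solution, and this fails for our problem (Remark 1). Projections need not converge in norm in general [13], even after averaging [3], although norm convergence can be forced by changing the algorithm [2].

Norm convergence is also known under *symmetry*: for gradient flows of even convex functions [8], and for remote projections onto uniformly quasi-symmetric sets [7]. Our halfspaces are not uniformly quasi-symmetric, because their boundaries pass arbitrarily close to the ideal. Sharp infinite-dimensional rates are known for random linear *equations* [4], where the error evolves linearly.

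The new ingredient here is a pair of matching bounds on the observer's corrections, uniform over all directions and valid for every nondegenerate log-concave law. General anti-concentration for quadratic polynomials [9] gives mass $O(\sqrt\delta)$ for a shell of width $\delta$, which is too weak for this purpose. We use instead the midpoint argument known from concentration on uniformly convex spaces [1]. Several other ideas are borrowed. The last step of Theorem 1 follows Jones [14]. Theorem 3 adapts the two-norm method of [4] and the analysis of greedy algorithms in [11]. The path in Theorem 2 is modeled on Hundal's [13].

Section 3 states the model, and Section 4 proves the matching bounds. Section 5 treats convergence, Section 6 treats rates, and Section 7 gives two examples.

## 3 Problem Formulation

Let $X$ be a real separable Hilbert space, and let $\bar x\in X$ be the ideal. Put $G(a)=\|a-\bar x\|^2$. The comparisons $(x_k^1,x_k^2)$, $k\ge0$, are i.i.d. pairs in
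$$D=\{(a,b)\mid G(a)<G(b)\}.$$
With $d_k=x_k^2-x_k^1$, the observer of [15] is
$$\tilde x_{k+1}=\tilde x_k-\alpha_k\Big\langle d_k,\ \tilde x_k-\tfrac12(x_k^1+x_k^2)\Big\rangle_+\frac{d_k}{\|d_k\|^2},\tag{1}$$
where $t_+=\max(t,0)$. The initial estimate $\tilde x_0$ and the gains $\alpha_k\in(0,2)$ are deterministic.

A Borel probability measure $\mu$ on $X$ is *log-concave* if
$$\mu(A'')\ge\mu(A)^s\mu(A')^{1-s}$$
for all $s\in(0,1)$ and all Borel sets with $A''\supset sA+(1-s)A'$. It is *nondegenerate* if no closed hyperplane has measure one. Gaussian measures are log-concave.

**Assumption A.** *The comparisons have a density $p$ on $D$ with respect to $\mu\otimes\mu$, where $\mu$ is nondegenerate and log-concave. The density is bounded, and it is bounded away from zero on $D\cap(B\times B)$ for some open ball $B$ with $\mu(B)>0$.*

Drawing both alternatives independently from $\mu$ gives $p=2$. (Ties have probability zero, by Lemma 1 below.)

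We use two standard facts about a nondegenerate log-concave $\mu$.

- **(F1)** The norm has moments of all orders. The coordinates along any finite orthonormal family have a log-concave, and hence bounded, joint density [5, 6].
- **(F2)** A real log-concave variable $Z$ with mean 0 and variance 1 has density at most 1, and $\Pr(|Z|\ge t)\le e^{1-t}$ [17, Section 5].

Thus $\mu$ has a mean $m$ and an injective, trace-class covariance operator $C$. Let $v_1,v_2,\dots$ be an orthonormal eigenbasis of $C$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Define
$$q(v)=\langle Cv,v\rangle^{1/2},\qquad h_v(a)=\langle a-m,v\rangle .$$
For $v\neq0$, (F2) applies to $h_v/q(v)$.

For a comparison $(a,b)$ with $d=b-a$, and an error $e\in X$, the *residual*, the *correction*, and the *mean correction* are
$$\rho(e)=\Big(\langle d,e\rangle-\tfrac12\big(G(b)-G(a)\big)\Big)_+,\qquad \Delta(e)=\frac{\rho(e)\,d}{\|d\|^2},\qquad g(e)=\mathbb E\,\Delta(e).$$
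The error $e_k=\tilde x_k-\bar x$ obeys $e_{k+1}=e_k-\alpha_k\Delta_k$, where $\Delta_k$ is $\Delta(e_k)$ for the $k$-th comparison. When $\rho(e)>0$ we have $\langle d,e\rangle\ge\rho(e)$. Hence $\|\Delta(e)\|\le\|e\|$, and
$$\|e_{k+1}\|^2\le\|e_k\|^2-\alpha_k(2-\alpha_k)\|\Delta_k\|^2 .\tag{2}$$
An unnumbered $c$ denotes a positive constant that may change from line to line.

## 4 The Geometry of Violated Comparisons

A good estimate is contradicted only by two alternatives that are almost equally far from the ideal. We therefore begin by bounding how much of a convex set can lie in a thin spherical shell.

**Lemma 1.** *Let $\mu$ be nondegenerate and log-concave, and let $n$ be an integer with $3\le n\le\dim X$. There is a constant $\Lambda$, depending only on $\mu$ and $n$, such that*
$$\mu\big(K\cap\{G\in I\}\big)\le\Lambda\,|I|\,\mu(K)^{1-2/n}$$
*for every $\bar x$, every convex Borel set $K$, and every bounded interval $I$.*

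*Proof.* Let $M$ bound the joint density of $h_{v_1},\dots,h_{v_n}$. Put $A_t=K\cap\{G\le t\}$ and $F(t)=\mu(A_t)$. Since $K$ and $G$ are convex, $F$ is log-concave. Fix $t$ with $F(t)>0$.

For each of the $n$ coordinates, cut from $A_t$ a lower and an upper tail, each of mass $F(t)/(4n)$. What remains has mass at least $F(t)/2$, so the box between the cuts has volume at least $F(t)/(2M)$. One of its sides therefore has length at least
$$\ell=\big(F(t)/(2M)\big)^{1/n}.$$
If $a$ and $b$ lie in the two opposite tails of that coordinate, then
$$G\Big(\frac{a+b}2\Big)=\frac{G(a)+G(b)}2-\frac{\|a-b\|^2}4\le t-\frac{\ell^2}4 .$$
Log-concavity of $\mu$ gives $F(t-\ell^2/4)\ge F(t)/(4n)$. For $0<\delta\le\ell^2/4$, log-concavity of $F$ then gives $F(t-\delta)\ge F(t)(4n)^{-4\delta/\ell^2}$. Hence
$$F(t)-F(t-\delta)\le\frac{4\delta\log(4n)}{\ell^2}F(t)=4\log(4n)(2M)^{2/n}\,\delta\,F(t)^{1-2/n}.$$
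This is trivial when $\delta>\ell^2/4$. Since $F(t)\le\mu(K)$, the lemma holds for $I=(t-\delta,t]$, and other intervals follow by a limit. ∎

### 4.1 Upper Bounds

**Lemma 2.** *Let Assumption A hold with $\dim X=\infty$. There is a constant $c_1$, depending only on $\mu$ and $\sup p$, such that for all $e,v\in X$ and $i,j,l\in\{0,1,2\}$,*
$$\mathbb E\Big[\mathbf 1_{\{\rho(e)>0\}}\,\rho(e)^i\,|\langle d,v\rangle|^j\,\|d\|^{-2l}\Big]\le c_1\,q(e)^{i+1}q(v)^j .\tag{3}$$
*In particular,*
$$|\langle g(e),v\rangle|\le c_1q(e)^2q(v),\qquad \mathbb E\langle\Delta(e),v\rangle^2\le c_1q(e)^3q(v)^2 .\tag{4}$$

*Proof.* For an interval $I$ of positive length, let $\mu_I=\mu(\,\cdot\cap\{G\in I\})/|I|$. Apply Lemma 1 with $n=11$ to the whole space, to halfspaces, and to balls. A ball of radius $t$ has $\mu$-measure at most $M(2t)^{11}$. Using also (F2), we get, for $v\ne0$,
$$\mu_I(X)\le c,\qquad \mu_I\big(|h_v|\ge t\,q(v)\big)\le c\,e^{-9t/11},\qquad \mu_I\{b\mid\|b-a\|\le t\}\le c\,t^9 .$$
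Integrating these bounds gives, uniformly in $I$, $a$ and $v$,
$$\int h_v^4\,d\mu_I\le c\,q(v)^4,\qquad\int\|b-a\|^{-8}\,d\mu_I(b)\le c .\tag{5}$$

We may assume $e\ne0$. The integrand in (3) is at most
$$\mathbf 1\big\{|G(b)-G(a)|\le2|\langle d,e\rangle|\big\}\ |\langle d,e\rangle|^i\,|\langle d,v\rangle|^j\,\|d\|^{-2l},$$
which is symmetric in $a$ and $b$. At the cost of a factor $2\sup p$, we may integrate this against $\mu\otimes\mu$ over the set where $|h_e(b)|\le|h_e(a)|$.

Fix $a$ and put $H=|h_e(a)|$. On that set $|\langle d,e\rangle|\le2H$, so the indicator confines $G(b)$ to an interval $I$ of length $8H$. By (5) and Cauchy–Schwarz, the integral over $b$ is at most
$$8H(2H)^i\int\big(|h_v(a)|+|h_v(b)|\big)^j\|b-a\|^{-2l}\,d\mu_I(b)\le c\,H^{i+1}\big(|h_v(a)|+q(v)\big)^j .$$
Integrating over $a$, with Cauchy–Schwarz and (F2), proves (3). The cases $i=j=l=1$ and $i=j=l=2$ give (4). ∎

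*Remark 1.* By (3), $\mathbb E\|\Delta(v_j)\|^2\le c_1\lambda_j^{3/2}\to0$, although $\|v_j\|=1$. So the expected residual does not control the distance to the ideal, even on bounded sets.

### 4.2 Lower Bounds

**Lemma 3.** *Let Assumption A hold with $\dim X\ge3$, and let $R>0$. There is $c_2>0$ such that, whenever $q(e)\le R$,*
$$\mathbb E\,\rho(e)\ge c_2\,q(e)^2,\qquad\mathbb E\|\Delta(e)\|^2\ge c_2\,q(e)^3 .\tag{6}$$
*When $p=2$, one constant serves for all $\bar x$ in a given bounded set.*

*Proof.* Let $e\neq0$ and $Z=h_e/q(e)$. Take $\Lambda$ from Lemma 1 with $n=3$. The values of $G$ on $B$ lie in an interval $J$ of finite length $L$. Choose $w>0$, and then an integer $N$, so that
$$\eta:=\Lambda w^{1/3}\le\frac{\mu(B)}{16L},\qquad \exp(1-Nw)\le\frac{\mu(B)}2 .$$
These choices do not depend on $e$.

**1.** *Two separated parts of $B$ share many values of $G$.* For $-N\le i<N$, let $K_i=B\cap\{iw\le Z<(i+1)w\}$. These sets are convex, and $\mu(K_i)\le w$ by (F2). By Lemma 1, the image of $\mu|_{K_i}$ under $G$ has a density $f_i\le\eta$, and $f=\sum_if_i\le\Lambda$. Also $\int_Jf\ge\mu(B)/2$, by (F2). Since $4\eta L\le\mu(B)/4$, the set $\{f\ge4\eta\}$ has length at least $\mu(B)/(4\Lambda)$.

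For $t$ in this set, let $i$ be the least index with $\sum_{j<i}f_j(t)\ge\eta$. Then $\sum_{j\le i}f_j(t)\le3\eta$, so $\sum_{j>i}f_j(t)\ge\eta$. By the pigeonhole principle, there are a single index $i$ and a set $E\subset J$, of length at least $\kappa=\mu(B)/(8N\Lambda)$, on which
$$\sum_{j<i}f_j\ge\eta\qquad\text{and}\qquad\sum_{j>i}f_j\ge\eta .$$

**2.** *These parts supply violated comparisons.* Put $\delta=w\,q(e)$, and consider the pairs with
$$a\in\bigcup_{j<i}K_j,\qquad b\in\bigcup_{j>i}K_j,\qquad0<G(b)-G(a)\le\delta .$$
They lie in $D\cap(B\times B)$ and satisfy $\langle d,e\rangle\ge\delta$. Hence $\rho(e)\ge\delta/2$ and $\|\Delta(e)\|\ge\delta/(2\operatorname{diam}B)$ for each of them.

Partition $J$ into at most $L/\delta+1$ intervals $W$ of length at most $\delta$. By Step 1 and Cauchy–Schwarz, these pairs have $\mu\otimes\mu$-measure at least
$$\frac{\eta^2}2\sum_W|E\cap W|^2\ge\frac{\eta^2\kappa^2}{2(L+wR)}\,\delta .$$
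The lower bound on $p$ now gives (6). The ideal enters the constants only through $L$, which proves the last assertion. ∎

## 5 Norm Convergence of the Observer

### 5.1 Bounded Densities

We can now prove the main result.

**Theorem 1.** *Let Assumption A hold, with $3\le\dim X\le\infty$. Suppose that $\sup_k\alpha_k<2$ and $\sum_k\alpha_k=\infty$. Then, for every initial estimate, the observer (1) satisfies $\|\tilde x_k-\bar x\|\to0$ almost surely and in mean square.*

*Proof.* Write $q_k=q(e_k)$. By (2), $\|e_k\|$ is nonincreasing. It therefore suffices to find, almost surely, a subsequence along which it tends to zero. Mean-square convergence then follows by dominated convergence.

**1.** *Almost surely, $\sum_k\alpha_kq_k^3<\infty$.* Summing (2) gives $\sum_k\alpha_k\mathbb E\|\Delta_k\|^2<\infty$. Since $q_k\le\lambda_1^{1/2}\|e_0\|$, Lemma 3 applies conditionally on the past and proves the claim. In particular, $\liminf q_k=0$. This settles the finite-dimensional case, so assume that $\dim X=\infty$.

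**2.** *The fluctuations converge in norm.* The martingale
$$M_k=\sum_{j<k}\alpha_j\big(g(e_j)-\Delta_j\big)$$
satisfies $\mathbb E\|M_k\|^2\le\sum_j\alpha_j^2\,\mathbb E\|\Delta_j\|^2<\infty$. Being $L^2$-bounded in a Hilbert space, it converges in norm almost surely.

**3.** *The accumulated drift is controlled by $q$.* We have
$$e_k=e_0+M_k-\sum_{j<k}\alpha_jg(e_j).$$
Take the inner product with $e_k$. The first bound in (4) holds for all $e$ and $v$ simultaneously, so
$$\|e_k\|^2\le\langle e_k,e_0+M_k\rangle+c_1\,q_k\sum_{j<k}\alpha_jq_j^2 .\tag{7}$$

**4.** *Both terms vanish along a subsequence.* Fix an outcome for which Steps 1 and 2 hold. If some $q_k$ is zero, then $e_k=0$ and we are done. Otherwise there are infinitely many $k$ with $q_k=\min_{j\le k}q_j$, and $q_k\to0$ along them. Restrict attention to these $k$.

The vectors $e_k$ are bounded, and $\langle e_k,v_i\rangle^2\le q_k^2/\lambda_i\to0$ for each $i$. Thus $e_k\to0$ weakly. By Step 2, the first term on the right of (7) tends to zero. For any fixed $n\le k$,
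$$q_k\sum_{j<k}\alpha_jq_j^2\le q_k\sum_{j<n}\alpha_jq_j^2+\sum_{j\ge n}\alpha_jq_j^3 .$$
Letting $k\to\infty$ and then $n\to\infty$ shows that the second term also tends to zero. ∎

*Remark 2.* Some condition on the gains is needed in every dimension. If all $\alpha_k<1$ and $\sum\alpha_k<\infty$, then $\|e_{k+1}\|\ge(1-\alpha_k)\|e_k\|$ prevents convergence from any $e_0\neq0$.

### 5.2 Unbounded Densities

In finite dimensions, [15] asks only that the density be nonzero near the ideal. In infinite dimensions, even a uniform lower bound is not enough.

**Theorem 2.** *Let $\dim X=\infty$, let $\mu$ be log-concave with full support (for example, a nondegenerate Gaussian), and let $\bar x\in X$. There are a probability density $p\ge1$ on $D$, relative to $\mu\otimes\mu$, and an initial estimate with $\|\tilde x_0-\bar x\|=1$, for which the observer (1) with $\alpha_k=1$ satisfies*
$$\Pr\big(\|\tilde x_k-\bar x\|\ge\tfrac12\ \text{ for all }k\big)\ge\tfrac12 .$$

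*Proof.* Translate so that $\bar x=0$. With unit gain, each step is the metric projection onto the comparison's halfspace. Let $\nu$ be the law with density 2 on $D$, and put $\pi_j=2^{-(j+2)^2}$ for $j\ge0$.

**1.** *A reference path.* Let $w_1,w_2,\dots$ be a subsequence of the eigenbasis, to be chosen shortly. Divide the right angle from $w_i$ to $w_{i+1}$ into $N_i=2^{i+3}$ equal angles, and list all the resulting rays in order. Let $y_0=w_1$, and let $y_{j+1}$ be the projection of $y_j$ onto the next ray. Then
$$1\ge\|y_j\|\ge\prod_{i\ge1}\cos^{N_i}\frac{\pi}{2N_i}\ge1-\sum_{i\ge1}\frac{\pi^2}{8N_i}\ge\frac34 .$$

The unit vector $u_j$ along $y_j-y_{j+1}$ has the form $\sin\phi\,w_i-\cos\phi\,w_{i+1}$, where $\phi\in(0,\pi/2]$ is the angle from $w_i$ to $y_{j+1}$. Consequently $\langle u_j,y_l\rangle\le0$ for all $l>j$, with equality for $l=j+1$.

Each right angle contains finitely many $y_j$, and these satisfy $q(y_j)\le q(w_i)$. Since $\lambda_i\to0$, (3) lets us choose the subsequence so that
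$$\nu\big(\rho(y_j)>0\big)\le2^{-j-3}\pi_j\qquad\text{for all }j .\tag{8}$$

**2.** *The law of the comparisons.* Take $0<\tau<\min(2^{-j-3},\|y_j-y_{j+1}\|)$. The pair $(0,2\tau u_j)\in D$ defines the halfspace $\{\langle u_j,\cdot\rangle\le\tau\}$. This halfspace contains every $y_l$, $l>j$, with margin $\tau$, and the projection of $y_j$ onto it is $y_{j+1}+\tau u_j$.

By continuity, there is a nonempty open set $O_j\subset D$ of pairs whose projections fix every $y_l$, $l>j$, and send $y_j$ to within $2^{-j-3}$ of $y_{j+1}$. Let $\nu_j$ be $\mu\otimes\mu$ conditioned on $O_j$, which has positive measure because $\mu$ has full support. Draw comparisons from the mixture
$$\Big(1-\sum_j\pi_j\Big)\nu+\sum_j\pi_j\nu_j .$$
Its density is at least 1 on $D$.

**3.** *The observer follows the path.* Divide time into consecutive stages $j=0,1,\dots$, where stage $j$ ends at its first draw from $\nu_j$. Call stage $j$ *spoiled* if it contains a draw from some $\nu_l$ with $l>j$, or a draw from $\nu$ with $\rho(y_j)>0$. By (8), the probability that some stage is spoiled is at most
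$$\sum_{j\ge0}\Big(\frac1{\pi_j}\sum_{l>j}\pi_l+2^{-j-3}\Big)\le\frac1{12}+\frac14<\frac12 .$$
In an unspoiled stage $j$, every projection but the last fixes $y_j$, and the last sends it to within $2^{-j-3}$ of $y_{j+1}$. Start at $\tilde x_0=y_0$. Projections are nonexpansive, so if no stage is spoiled, $\tilde x_k$ stays within $\sum_j2^{-j-3}=1/4$ of the current reference point. Hence $\|\tilde x_k\|\ge1/2$ for all $k$. ∎

## 6 Rates of Convergence

Throughout this section $\dim X=\infty$. We measure smoothness relative to the alternatives, through the norms
$$\|v\|_r^2=\sum_j\lambda_j^{-2r}\langle v,v_j\rangle^2,\qquad r>0 .$$

### 6.1 The Unmodified Observer

**Theorem 3.** *Let Assumption A hold, let $\alpha_k=\alpha\in(0,2)$, and let $R>0$. There is $r_0>0$, depending on these data, with the following property. Let $0<r<1/2$ satisfy $\sum_j\lambda_j^{1-2r}<\infty$, and suppose that either*

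*(a) $r\le r_0$, or*

*(b) $\mu$ is Gaussian, $p=2$, and $\|m-\bar x\|_r<\infty$.*

*Then, with $\gamma=4r/(2r+3)$,*
$$0<\limsup_{k\to\infty}\ k^{\gamma}\sup_{\|\tilde x_0-\bar x\|_r\le R}\mathbb E\|\tilde x_k-\bar x\|^2<\infty ,$$
*where the supremum is over initial estimates.*

*Proof.* Put $U_k=\mathbb E\|e_k\|^2$ and $Q_k=(\mathbb E\,q_k^3)^{1/3}$. We have $q_k\le\max(1,\lambda_1)R$. So (2) and Lemma 3 give a constant $c_3>0$, independent of $r$, with
$$c_3Q_k^3\le U_k-U_{k+1}.\tag{9}$$
Hölder's inequality gives $|\langle e,z\rangle|\le q(e)^{2r}\|e\|^{1-2r}\|z\|_r$. Hence, for any random vector $z$,
$$\mathbb E|\langle e_k,z\rangle|\le Q_k^{2r}\,U_k^{1/2-r}\big(\mathbb E\|z\|_r^2\big)^{1/2}.\tag{10}$$

**1.** *A recursive inequality.* By orthogonality of martingale increments, (4), and (9),
$$\mathbb E\|e_0+M_k\|_r^2\le R^2+4c_1\sum_i\lambda_i^{1-2r}\sum_jQ_j^3\le c_4^2,$$
for a constant $c_4$ independent of $k$ and $e_0$. Taking expectations in (7), and using (10) and Hölder's inequality, yields
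$$U_k\le c_4\,Q_k^{2r}U_k^{1/2-r}+2c_1\,Q_k\sum_{j<k}Q_j^2 .\tag{11}$$

**2.** *The upper bound in case (a).* Choose $r_0$ so that $r\le r_0$ implies $\gamma\le\min\{1/4,\,(c_3/(80c_1))^3\}$. We claim that $U_k\le\Gamma(k+1)^{-\gamma}$ for all $k$, if $\Gamma\ge\lambda_1^{2r}R^2$ is large enough. This holds for $k=0$. Suppose that it holds up to $k$ and fails at $k+1$, and write $n=k+1$. By (9),
$$c_3Q_k^3\le\Gamma\big(n^{-\gamma}-(n+1)^{-\gamma}\big)\le\gamma\Gamma n^{-1-\gamma}.$$
On each block $2^i\le j+1<2^{i+1}$ with $2^i\le k$, Hölder's inequality and (9) give
$$\sum Q_j^2\le2^{i/3}(U_{2^i-1}/c_3)^{2/3}\le(\Gamma/c_3)^{2/3}\,2^{i(1-2\gamma)/3}.$$
Summing over the blocks, $\sum_{j<k}Q_j^2\le10(\Gamma/c_3)^{2/3}n^{(1-2\gamma)/3}$. Substitute these bounds into (11), noting that $\frac{2r}3(1+\gamma)+(\frac12-r)\gamma=\gamma$:
$$U_k\le\Big(c_4\,c_3^{-2r/3}\,\Gamma^{1/2-r/3}+\frac{20c_1\gamma^{1/3}}{c_3}\,\Gamma\Big)n^{-\gamma}.$$
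The second summand is at most $\Gamma/4$, and so is the first for large $\Gamma$. Thus
$$U_k\le\tfrac12\Gamma n^{-\gamma}\le\Gamma(n+1)^{-\gamma}<U_{k+1},$$
which contradicts (9).

**3.** *In case (b), the drift nearly preserves smoothness.* Translate so that $\bar x=0$. Fix $n$, and let $Ae=\sum_{i\le n}\lambda_i^{-2r}\langle e,v_i\rangle v_i$. We show that
$$\langle g(e),Ae\rangle\ge-c\,q(e)^3,\tag{12}$$
with $c$ independent of $n$ and $e$.

Take independent $a,b$ with law $\mu$, before they are ordered. Put $d=b-a$, $y=\langle d,e\rangle$, and $T=\langle d,(a+b)/2\rangle$. Whichever alternative is preferred, $\Delta(e)$ equals $(y-T)d/\|d\|^2$ when $T$ lies between $0$ and $y$, and equals zero otherwise.

The Gaussian vectors $d$ and $a+b$ are independent. So, given $d$, the variable $T$ is normal with mean $\langle d,m\rangle$ and standard deviation $\sigma=q(d)/\sqrt2$. With $\varphi$ the standard normal density, it follows that $g(e)=\mathbb E[\Psi(d)\,d]$, where
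$$\Psi(d)=\int_0^{y}|y-t|\,\psi(t,d)\,dt,\qquad\psi(t,d)=\frac1{\sigma\|d\|^2}\,\varphi\Big(\frac{t-\langle d,m\rangle}\sigma\Big).$$
Since $C$ has infinite rank, $\sigma$ and $\|d\|$ have negative moments of all orders. The function $\Psi$ is continuously differentiable away from $d=0$, and the bounds below make its directional derivative integrable. Gaussian integration by parts along $z=2CAe$ therefore gives
$$\langle g(e),Ae\rangle=\mathbb E\,\partial_z\Psi=\langle z,e\rangle\,\mathbb E\Big|\int_0^y\psi\,dt\Big|+\mathbb E\int_0^y|y-t|\,\partial_z\psi\,dt .$$
The first term is finite because $\psi\le1/(\sigma\|d\|^2)$, and it is nonnegative. For the second, $|\partial_z\sigma|\le q(z)$ gives, uniformly in $t$,
$$|\partial_z\psi|\le c\Big(\frac{|\langle d,z\rangle|}{\sigma\|d\|^4}+\frac{|\langle m,z\rangle|+q(z)}{\sigma^2\|d\|^2}\Big).$$
By Hölder's inequality, the second term has absolute value at most $c\,q(e)^2\big(q(z)+|\langle m,z\rangle|\big)$. Finally,
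$$q(z)\le2\lambda_1^{1-2r}q(e),\qquad|\langle m,z\rangle|\le2\lambda_1^{1/2-r}\|m\|_r\,q(e),$$
which proves (12).

**4.** *The upper bound in case (b).* By (12) and (4),
$$\mathbb E\langle Ae_{k+1},e_{k+1}\rangle\le\mathbb E\langle Ae_k,e_k\rangle+c\,Q_k^3 .$$
Sum over $k$ using (9), and let $n\to\infty$. This bounds $\mathbb E\|e_k\|_r^2$ uniformly in $k$ and $e_0$. Now (10), with $z=e_k$, gives (11) without its second term and with a new $c_4$. That term was the only reason to restrict $r$, so the induction of Step 2 applies.

**5.** *The lower bound.* Take $e_0=s\,v_i$ with $s=R\lambda_i^r$. By (4), Hölder's inequality, and (9),
$$\mathbb E\langle e_k,v_i\rangle\ge s-2c_1\lambda_i^{1/2}\sum_{j<k}Q_j^2\ge s-2c_1\lambda_i^{1/2}k^{1/3}(s^2/c_3)^{2/3}.$$
This is at least $s/2$ at time $k_i=\lfloor c_3^2/(64c_1^3\lambda_i^{3/2}s)\rfloor$. As $i\to\infty$, we have $k_i\asymp\lambda_i^{-(2r+3)/2}\to\infty$, and $U_{k_i}\ge s^2/4\ge c\,k_i^{-\gamma}$. ∎

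### 6.2 A Minimax-Optimal Observer

The observer (1) uses no knowledge of $\mu$. When $m$ and $C$ are known, the projections can be taken in a better norm. Suppose that $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, and that the ideal lies in the known ellipsoid
$$\mathcal E=\{x\mid\|x-m\|_r\le R\}.$$
Put $\theta=\beta(r+\frac12)$. For a horizon $k$, let $n=\lceil k^{1/(\theta+1)}\rceil$ and $\epsilon=\lambda_n^{r+1/2}$. Give the space $Y=\{v\mid\|v\|_r<\infty\}$ the Hilbert norm
$$\|v\|_Y^2=q(v)^2+\epsilon^2\|v\|_r^2=\sum_j\omega_j\langle v,v_j\rangle^2,\qquad\omega_j=\lambda_j+\epsilon^2\lambda_j^{-2r}.$$
The *weighted observer* starts at $m$ and works in $m+Y$. At each step it projects, in this norm, first onto the comparison's halfspace and then onto $\mathcal E$. Its state is still one vector.

**Theorem 4.** *Let the alternatives be drawn independently from a nondegenerate log-concave $\mu$ with $\lambda_j\asymp j^{-\beta}$, $\beta>1$, and let $r,R>0$. Then*
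$$\inf_{\hat x}\ \sup_{\bar x\in\mathcal E}\ \mathbb E\|\hat x-\bar x\|^2\asymp k^{-4r/(2r+1+2/\beta)},$$
*where the infimum is over all estimators based on $k$ comparisons, with no restriction on memory. The weighted observer attains this rate.*

*Proof.* The stated rate equals $k^{-2r\beta/(\theta+1)}$.

**1.** *The weighted observer attains the rate.* The functional $\langle d,\cdot\rangle$ has squared norm $\|d\|_*^2=\sum_j\langle d,v_j\rangle^2/\omega_j$ on $Y$. Both sets onto which we project contain $\bar x$, so
$$\|e_{i+1}\|_Y^2\le\|e_i\|_Y^2-\rho(e_i)^2/\|d_i\|_*^2 .$$
Moreover, $\sum_j\lambda_j/\omega_j\le n+\epsilon^{-2}\sum_{j>n}\lambda_j^{1+2r}\le c\,n$. For nonzero $e$ with $\|e\|_r\le2R$, Cauchy–Schwarz, (6), and (3) give
$$\mathbb E\frac{\rho(e)^2}{\|d\|_*^2}\ge\frac{(\mathbb E\rho(e))^2}{\mathbb E\big[\mathbf 1_{\{\rho(e)>0\}}\|d\|_*^2\big]}\ge\frac{c_2^2\,q(e)^4}{c_1q(e)\sum_j\lambda_j/\omega_j}\ge\frac{c_5}n\,q(e)^3,$$
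with $c_5>0$ uniform over $\bar x\in\mathcal E$.

Put $u_i=\mathbb E\|e_i\|_Y^2-4R^2\epsilon^2$. Since $\|e_i\|_r\le2R$, we have $u_i\le\mathbb E\,q(e_i)^2$. Jensen's inequality then gives
$$u_{i+1}\le u_i-\frac{c_5}n\,(u_i)_+^{3/2}.$$
As long as $u_{i+1}>0$, this implies $u_{i+1}^{-1/2}\ge u_i^{-1/2}+c_5/(2n)$. Hence $u_k\le(2n/(c_5k))^2\le c\,\epsilon^2$. Every $\omega_j$ is at least $\lambda_n$, so
$$\mathbb E\|e_k\|^2\le c\,\epsilon^2/\lambda_n=c\,\lambda_n^{2r},$$
which is the stated rate.

**2.** *No estimator does better.* Now let $n=\lceil\Gamma k^{1/(\theta+1)}\rceil$ for a large constant $\Gamma$, and let $\tau=R\lambda_{2n}^r/\sqrt n$. With independent uniform signs $\xi_j$, take
$$\bar x=m+\tau\sum_{n<j\le2n}\xi_jv_j\in\mathcal E .$$
Define $S(v)=\tau\big(\sum_{n<j\le2n}\langle v,v_j\rangle^2\big)^{1/2}$ and $G_0(a)=\|a-m\|^2$.

For given alternatives $a,b$, let $P$ be the probability, over the signs, that the judge's answer differs from that of a judge with ideal $m$. A different answer requires $|G_0(b)-G_0(a)|\le2|\langle d,\bar x-m\rangle|$. Since $\mathbb E_\xi\langle d,\bar x-m\rangle^4\le3S(d)^4$, Markov's inequality gives
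$$\sqrt P\le\min\Big\{1,\ \frac{7S(d)^2}{(G_0(b)-G_0(a))^2}\Big\}.$$
We have $S(d)\le2\max\{S(a-m),S(b-m)\}$, and $G_0$ has a density bounded by $\Lambda$ by Lemma 1. By symmetry in $a$ and $b$,
$$\mathbb E\sqrt P\le2\Lambda\,\mathbb E\int_{\mathbb R}\min\Big\{1,\frac{28\,S(a-m)^2}{t^2}\Big\}\,dt\le c\,\mathbb E\,S(a-m)\le c\,n^{-\theta}.$$

The alternatives are independent of the signs. Given the alternatives, an answer has entropy at most $2\sqrt P$, in nats. The mutual information between the signs and all the data is therefore at most $c\,kn^{-\theta}$, which is at most $n/20$ for large $\Gamma$.

Because the signs are independent, their individual mutual informations with the data sum to at most $n/20$. At least half of these are at most $1/10$. By Fano's inequality, each corresponding sign is guessed wrongly with probability at least $1/4$, by any rule. Apply this to the sign of $\langle\hat x-m,v_j\rangle$. Each wrong sign contributes at least $\tau^2$ to the squared error, so
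$$\mathbb E\|\hat x-\bar x\|^2\ge n\tau^2/8=R^2\lambda_{2n}^{2r}/8 .$$
This is again of the stated order. ∎

## 7 Applications

### 7.1 Tracking with Brownian Test Inputs

In the LQ tracking problem of [15, Example 1], the alternatives are control inputs in $L^2$. The cost and dynamics induce an inner product whose norm is equivalent to the usual one. Suppose that the judge compares the responses to independent Brownian inputs. Their law is a nondegenerate Gaussian for any such inner product. With any constant gain in $(0,2)$, Theorem 1 shows that the learned input converges almost surely to the ideal input, whatever element of $L^2$ that may be.

For explicit rates, take scalar inputs with the usual inner product on $L^2[0,1]$. Then
$$v_j(t)=\sqrt2\sin\big((j-\tfrac12)\pi t\big),\qquad\lambda_j=\big((j-\tfrac12)\pi\big)^{-2}.$$
An ideal of bounded variation, such as a bang-bang input with finitely many switches, has coefficients $O(1/j)$. The conditions of Theorem 3(b) then hold for every $r<1/4$. Starting from zero, the observer (1) has mean squared error $O(k^{-\gamma})$ for every $\gamma<2/7$. The weighted observer, given a suitable $r$ and $R$, achieves any exponent below $2/5$.

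### 7.2 An Ideal That Is Never Shown

Suppose that the mechanism can display only motions $\sum_j j^{-1}\zeta_jv_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$. This law is nondegenerate and log-concave, and its support is compact. The judge's ideal may lie far outside the support, so that nothing resembling it is ever shown. Theorem 1 still applies, and the observer recovers the ideal in norm.

## 8 Concluding Remarks

In function spaces, a positive density does not ensure that the observer of [15] finds the ideal. Assumption A does ensure it, almost surely and in norm, for nonsummable gains bounded away from 2. The reason is that the expected squared correction is comparable to $q(e)^3$ in every direction, while the mean correction obeys the matching bound (4).

Two limitations remain. All comparisons are assumed to be error-free. Also, outside the Gaussian case, the exponent in Theorem 3 is established only for $r\le r_0$, and we do not know whether that restriction is necessary.
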